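# Solvability without strict feasibility for complementarity problems with analytic quasi-$P_*$-maps and polynomial $P(\tau,\alpha,\beta)$-maps on $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known existence theorems for complementarity problems with quasi-$P_*$-maps and $P(\tau,\alpha,\beta)$-maps assume a strictly feasible point. We prove that a feasible point is enough if the map is a real analytic quasi-$P_*$-map on all of $R^n$, or a polynomial $P(\tau,\alpha,\beta)$-map on all of $R^n$ with $\beta<1$. The results extend to the generalized problem when its second map is, respectively, an analytic bijection or a polynomial injection. The first result fails for $C^\infty$ maps. The second fails for analytic maps, and also for polynomial maps with $\beta=1$.

*Keywords:* Generalized complementarity problems; Feasibility; Quasi-$P_*$-maps; $P(\tau,\alpha,\beta)$-maps; Real analytic sets; Topological degree

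## 1. Introduction

Let $f,g:R^n\to R^n$ be continuous. The generalized complementarity problem (GCP) asks for a point $x$ with

$$g(x)\ge 0,\qquad f(x)\ge 0,\qquad f(x)^Tg(x)=0. \tag{1}$$

When $g$ is the identity, (1) is the nonlinear complementarity problem (NCP). The problem is *feasible* if some point satisfies the two inequalities, and *strictly feasible* if such a point can be chosen with $f(x)>0$.

For affine $f$, feasibility of NCP implies solvability when the matrix is positive semidefinite [4] or row sufficient [5], and when $f$ is pseudo-monotone on the orthant [7]. The corresponding nonlinear theorems assume strict feasibility. They are due to Moré [14] for monotone maps, Karamardian [10] for pseudo-monotone maps, Hadjisavvas and Schaible [9] for quasi-monotone maps, and Zhao and Han [19] for $P_*$-maps. Zhao and Sun [21] (see also Zhao and Isac [20]) extended them to three larger classes: the quasi-$P_*^M$-, quasi-$P_*$- and $P(\tau,\alpha,\beta)$-maps.

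Zhao and Sun close by noting that strict feasibility cannot be dropped, because of an example of Megiddo [13]. That example is usually given in the form

$$f(x)=\big(2(x_1-1)x_2+1,\ -(x_1-1)^2\big). \tag{2}$$

Its feasible points all have $x_1=1$, and there $x_1f_1(x)=1$. Since (2) is quadratic, it may seem that no regularity assumption can help. However, the three classes of [21] are defined by inequalities on all of $R^n$, whereas (2) is monotone only on the half-plane $x_2\ge0$. This raises a question: *does any of the three classes contain a polynomial map whose problem is feasible but unsolvable?*

We show that none does, and that the reason depends on the class.

* If $f$ and $g$ are real analytic, $g$ is bijective, and $f$ is a quasi-$P_*$- or quasi-$P_*^M$-map with respect to $g$, then feasibility implies solvability (Theorem 3.1). The proof covers a class of maps which is invariant under multiplying each component by its own positive continuous function. The result fails for $C^\infty$ maps.
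* If $f$ and $g$ are polynomial, $g$ is injective, and $f$ is a $P(\tau,\alpha,\beta)$-map with respect to $g$ with $\beta<1$, then feasibility implies solvability (Theorem 3.2). Moreover, the feasible translates of the problem form a closed set, and they have solutions of polynomially bounded norm. The result fails for analytic maps. It also fails for polynomial maps with $\beta=1$, even under strict feasibility.

The closest published results known to us concern convex programs. There, constraint qualifications can be relaxed for faithfully convex functions, which include the analytic ones [17], and finite infima are attained for convex polynomial data [1]. Those arguments rest on convex level sets and directions of recession, while the maps considered here have no potential and may have disconnected solution sets. Existence theorems for general polynomial complementarity problems, such as those in [8,16], impose conditions at infinity of $R_0$ or coercivity type. We use instead two classical parity principles: a real analytic curve has no end points (cf. [18]), and the parity of the number of real preimages under a polynomial map is generically constant (cf. [3]).

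Section 2 proves two theorems on principal subsystems, one for analytic maps and one for polynomial maps. Section 3 applies them to GCP and gives the counterexamples. Section 4 concludes.

## 2. Principal subsystems of analytic and polynomial maps

Let $N=\{1,\dots,n\}$, let $e_j$ be the $j$th unit vector, and let $e=\sum_j e_j$. We write $u\circ v$ for the componentwise product, $v^+$ and $v^-$ for the positive and negative parts of $v$, and $v_I$ for the subvector indexed by $I\subset N$. The norm $\|\cdot\|$ is Euclidean.

We use the standard properties of the topological degree [11], including invariance of domain. We also use the fact that for continuous $F$ and a nonempty compact convex set $K$, the variational inequality

$$\mathrm{VI}(F,K):\qquad z\in K,\qquad F(z)^T(z'-z)\ge0\quad\text{for all }z'\in K$$

has a solution [6]. If $K$ is a box, this inequality is equivalent to $F(z)\circ(z'-z)\ge 0$ for all $z'\in K$. Three further known results are needed.

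**Lemma 2.1** (Łojasiewicz [12]). *Let $X$ and $Y$ be zero sets of real analytic maps on $R^n$.*

(a) *If $X\setminus Y\neq\emptyset$, then $X\setminus Y$ is an analytic submanifold near one of its points.*

(b) *If $z$ is an accumulation point of $X\setminus Y$, then there is an analytic curve $c:(-\delta,\delta)\to R^n$ with $c(0)=z$ and $c(s)\in(X\setminus Y)\setminus\{z\}$ for $s>0$.*

**Lemma 2.2** (see [15]). *Let $P:R^n\to R^n$ be a polynomial map whose Jacobian determinant is not identically zero. There exist an integer $d$ and a nonzero real polynomial $\pi$ such that, whenever $\pi(c)\ne0$, the system $P(z)=c$ has exactly $d$ solutions in $C^n$, and the Jacobian is nonsingular at each of them.*

**Lemma 2.3** (Białynicki-Birula and Rosenlicht [2]). *An injective polynomial map from $R^n$ into itself is surjective.*

We now recall the classes of maps.

**Definition 2.1** (Zhao and Sun [21]). For $x,y\in R^n$, put $t=(g(x)-g(y))\circ(f(x)-f(y))$.

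(a) The map $f$ is a *quasi-$P_*$-map with respect to $g$* if there is a constant $\kappa\ge0$ such that, for all distinct $x,y\in R^n$,

$$f(y)^T(g(x)-g(y))-\kappa\|t^+\|_1>0\quad\Longrightarrow\quad f(x)^T(g(x)-g(y))\ge0 .$$

It is a *quasi-$P_*^M$-map* if this holds with $\max_it_i$ in place of $\|t^+\|_1$.

(b) The map $f$ is a *$P(\tau,\alpha,\beta)$-map with respect to $g$*, where $\tau,\alpha\ge0$ and $0\le\beta<1$, if for all $x,y\in R^n$

$$(1+\tau)\max_it_i+\min_it_i\ge-\alpha\|g(x)-g(y)\|^\beta. \tag{3}$$

We omit "with respect to $g$" when $g$ is the identity. Definition 3.5 of [21] has $\|x-y\|^\beta$ on the right of (3). The quantity $\|g(x)-g(y)\|^\beta$ is the one used in the proof of Theorem 3.3 there, and the two agree for NCP. Since $\max_it_i\le\|t^+\|_1$, every quasi-$P_*^M$-map is a quasi-$P_*$-map.

In our theorems $g$ is a continuous bijection of $R^n$, and hence a homeomorphism. We set

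$$F(x)=f(g^{-1}(x)). \tag{4}$$

Then (1) is equivalent to NCP for $F$. Also, $f$ belongs to one of the above classes with respect to $g$ exactly when $F$ belongs to it with respect to the identity.

Only the following consequence of the quasi-$P_*$-property will be used.

**Definition 2.2.** A continuous map $F:R^n\to R^n$ is *componentwise quasi-$P_*$* if there is a locally bounded function $\kappa:R^n\to R_+$ such that

$$F(x)\ne0\ \text{ and }\ F(x)\circ(y-x)\ge0\quad\Longrightarrow\quad\|v^-\|_1\le\kappa(y)\|v^+\|_1,\ \text{ where } v=F(y)\circ(y-x). \tag{5}$$

In particular, such a map satisfies

$$F(x)\ne0,\quad F(x)\circ(y-x)\ge0,\quad F(y)\circ(y-x)\le0\quad\Longrightarrow\quad F(y)\circ(y-x)=0. \tag{6}$$

The class is preserved when each $F_i$ is multiplied by a positive continuous function.

**Lemma 2.4.** *Every continuous quasi-$P_*$-map is componentwise quasi-$P_*$.*

**Proof.** Let $x,y$ satisfy the premise of (5), and put $y^\varepsilon=y+\varepsilon F(x)$ with $\varepsilon>0$. Then $F(x)^T(x-y^\varepsilon)<0$, so Definition 2.1(a) gives

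$$F(y^\varepsilon)^T(x-y^\varepsilon)\le\kappa\,\big\|[(x-y^\varepsilon)\circ(F(x)-F(y^\varepsilon))]^+\big\|_1 .$$

Letting $\varepsilon\to0$, we obtain

$$\|v^-\|_1-\|v^+\|_1\le\kappa\,\big\|[v-F(x)\circ(y-x)]^+\big\|_1\le\kappa\|v^+\|_1 .$$

Thus (5) holds with the constant $1+\kappa$. □

From here through Theorem 2.1, we assume that *$f$ and $g$ are real analytic, $g$ is bijective, and the map $F$ in (4) is componentwise quasi-$P_*$*. For $A,I\subset N$ and $a\in R^n$, define

$$L(A,a)=\{x:\ x_i=a_i\text{ for all }i\notin A\},\qquad Z(I)=\{x:\ F_I(x)=0,\ F(x)\ne0\}.$$

Each set $Z(I)\cap L(A,a)$ has the form $g(X\setminus Y)$, with $X$ and $Y$ as in Lemma 2.1. The zeros of $F$ are excluded from $Z(I)$ because (5) says nothing about them. The next lemma allows a curve to be continued through such zeros.

**Lemma 2.5.** *Let $Z=Z(I)\cap L(A,a)$ and $j\in N$. For an interval $T\subset R$, write $Z_T=\{x\in Z:x_j\in T\}$. Suppose that $x\mapsto x_j$ is injective on $Z_T$, that $Z_{T'}$ is bounded for every bounded interval $T'\subset T$, and that $Z$ has an accumulation point $p$ with $p_j\in\operatorname{int}T$. Then the following hold.*

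(a) *The $j$th coordinates of the points of $Z_T$ are dense in $T$.*

(b) *If $T$ has a least element $t_1$, then for some $\delta>0$ there is a bounded subset of $Z$ whose $j$th coordinates fill $(t_1-\delta,t_1)$.*

**Proof.** We first show that through any accumulation point $p$ of $Z$ there is a continuous injective arc $\gamma$, defined near $s=0$, with $\gamma(0)=p$ and $\gamma(s)\in Z$ for $s\ne0$.

Write $Z=g(X\setminus Y)$, and take a curve $c$ as in Lemma 2.1(b) at $g^{-1}(p)$. After an increasing analytic change of parameter, some coordinate of $c(s)-c(0)$ equals $\pm s^m$ with $m\ge1$. Among all such curves, choose one with $m$ least. Then $c$ is not an even function, since otherwise we could take $s^2$ as a new parameter and halve $m$. Hence $c(s)\ne c(-s)$ for small $s\neq0$. As $c(s)=c(s')$ forces $|s|=|s'|$, the curve is injective near $0$. By analyticity, the equations of $X$ hold along all of $c$, and $c(s)\notin Y$ for small $s\ne0$. So $\gamma(s)=g(c(s))$ is the required arc.

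Suppose that $\gamma_j(s)\in T$ for all $s$ near $0$. Then $\gamma_j$ is injective on a punctured neighborhood of $0$, and hence on a smaller full neighborhood. Therefore

$$\gamma_j\text{ is strictly monotone near }0. \tag{7}$$

(a) Let $E$ be the set of numbers $p_j\in\operatorname{int}T$, where $p$ is an accumulation point of $Z$. This set is nonempty, is closed in $\operatorname{int}T$ by the boundedness assumption, and is open by (7). So $E=\operatorname{int}T$, which proves (a).

(b) By (a) and boundedness, $Z$ has an accumulation point $p$ with $p_j=t_1$. If the arc through $p$ satisfied $\gamma_j\ge t_1$ near $0$, then (7) would hold, which is impossible at a local minimum. Thus $\gamma_j(s_0)<t_1$ for some $s_0$. The points $\gamma(s)$ with $s\ne0$ between $0$ and $s_0$ give the required set. □

**Lemma 2.6.** *Let $A\subset I$. If $Z(I)\cap L(A,a)$ is bounded, then it contains at most one point.*

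**Proof.** Suppose not. Choose distinct points $x,y$ of this set for which $A'=\{i:x_i\ne y_i\}$ has the fewest elements. Put $Z=Z(I)\cap L(A',x)$. By minimality, each coordinate $j\in A'$ is injective on $Z$. We show that $x$ is an accumulation point of $Z$. Lemma 2.5(a) with $T=R$ then makes $Z$ unbounded, which is a contradiction.

Let $\sigma_i=\operatorname{sign}(y_i-x_i)$ and $\ell=\|y-x\|_1$, and fix $s\in(0,\ell)$. For $0<\rho\le 1$, consider the box

$$Q_\rho=\{z\in L(I,x):\ \min(x_i,y_i)-\rho\le z_i\le\max(x_i,y_i)+\rho\ \text{ for }i\in I\}.$$

Let $z$ solve the variational inequality for $F$ on $Q_\rho\cap\{z:\sigma^T(z-x)=s\}$. By linear programming duality, there is a scalar $\mu$ such that

$$(F(z)-\mu\sigma)\circ(z'-z)\ge0\quad\text{for all }z'\in Q_\rho. \tag{8}$$

Set $p=x$ if $\mu\le0$, and $p=y$ if $\mu>0$. Let $v=F(z)\circ(z-p)$. By (8), $v\le\mu\,\sigma\circ(z-p)$. Since $\sigma_i(z_i-x_i)\ge-\rho$ and $\sigma_i(z_i-y_i)\le\rho$, it follows that

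$$v_i\le|\mu|\rho\ \text{ for all }i,\qquad\sum_iv_i\le-|\mu|\min(s,\ell-s).$$

Now $F(p)\ne0$ and $F(p)\circ(z-p)=0$, so (5) yields

$$|\mu|\min(s,\ell-s)\le\kappa(z)\,n|\mu|\rho .$$

As $\kappa$ is bounded on $Q_1$, we have $\mu=0$ for small $\rho$. Then $v\le0$, and (6) gives $v=0$.

Let $i\in I$. If $z_i$ is interior to its interval in $Q_\rho$, then $F_i(z)=0$ by (8). Otherwise $z_i\ne p_i$, and $F_i(z)=0$ because $v_i=0$. Thus $F_I(z)=0$.

Letting $\rho\to0$ along a subsequence, we obtain a point $z$ in the box spanned by $x$ and $y$ with $F_I(z)=0$ and $\|z-x\|_1=s$. For small $s$ we have $F(z)\ne0$, so $z\in Z$. □

**Lemma 2.7.** *Let $c$ be an isolated point of $Z(B)\cap L(B,c)$, and let $j\notin B$. Put $V=Z(B)\cap L(B\cup\{j\},c)$. There exists $\varepsilon>0$ with the following properties.*

(a) *Some bounded subset of $V$ has $j$th coordinates filling $(c_j,c_j+\varepsilon)$.*

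(b) *For every bounded interval $T$, the set $\{w\in V:\ w_j\in T,\ F_j(w)(c_j+\varepsilon-w_j)\ge0\}$ is bounded.*

**Proof.** The case $B=\emptyset$ is immediate. Otherwise, take a small closed ball about $c$ in $L(B,c)$ on which $F\neq0$ and $c$ is the only zero of $F_B$. By (6), no boundary point $y$ satisfies $F_B(y)=-\lambda(y-c)_B$ with $\lambda>0$. The linear homotopy to $(y-c)_B$ therefore shows that $F_B$ has degree one on this ball.

The degree is unchanged by a small translation of the ball in the direction $e_j$, which gives (a). Moreover, the image of the ball under $F_B$ contains a neighborhood of $0$. So, after decreasing $\varepsilon$, for each $\sigma\in\{-1,1\}^B$ there is a point $y^\sigma\in L(B,c+\varepsilon e_j)$ with $\sigma_iF_i(y^\sigma)>0$ for all $i\in B$.

Let $w$ belong to the set in (b). Choose $\sigma$ with $\sigma_iw_i=|w_i|$ for $i\in B$, and put $y=y^\sigma$. Then $F(w)\ne 0$ and $F(w)\circ(y-w)\ge0$. The vector $v=F(y)\circ(y-w)$ has components

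$$v_i=F_i(y)y_i-|F_i(y)|\,|w_i|\qquad(i\in B).$$

Its component $v_j$ is bounded independently of $w$, and its other components vanish. Thus $\|v^+\|_1$ is bounded. By (5), $\|v^-\|_1$ is bounded too, and hence so is $w_B$. □

The following lemma plays the role that a choice of basis plays for a linear system.

**Lemma 2.8.** *Let $a\in Z(I)$. There exist $c\in Z(I)\cap L(I,a)$ and $B\subset I$ such that*

(a) *$c$ is an isolated point of $Z(B)\cap L(B,c)$;*

(b) *for each $j\in I\setminus B$, the $j$th coordinate is unbounded above and below on $Z_j=Z(I)\cap L(B\cup\{j\},c)$.*

**Proof.** Write $Z=Z(I)\cap L(I,a)=g(X\setminus Y)$. On the manifold given by Lemma 2.1(a), choose a point where the restriction of $g$ has maximal rank. Since $g$ is injective, the rank theorem shows that this restriction is an immersion there. Hence $Z$ is a submanifold near the image point $c$. So there is a set $J\subset I$, possibly empty, such that $x\mapsto x_J$ maps a neighborhood of $c$ in $Z$ homeomorphically onto a neighborhood of $c_J$. Put $B=I\setminus J$.

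(a) Let $y\in Z(B)\cap L(B,c)$ be close to $c$. For small $\delta>0$ there is a point $z\in Z$ with $z_J=c_J+\delta F_J(y)$. Then $F(z)\circ(y-z)=0$. The vector $F(y)\circ(y-z)$ has components $-\delta F_i(y)^2$ for $i\in J$, and zero elsewhere. By (6), $F_J(y)=0$. Thus $y\in Z$ and $y_J=c_J$, so $y=c$.

(b) Since $F_j=0$ on $Z_j$, Lemma 2.7(b) shows that $Z_j$ is bounded over bounded intervals of the $j$th coordinate. By Lemma 2.6 with $A=B$, this coordinate is injective on $Z_j$. The choice of $J$ makes $c$ an accumulation point of $Z_j$. Now apply Lemma 2.5(a) with $T=R$. □

We can now prove the main result on analytic subsystems. Informally, it says that once a subsystem is solvable at one value of the last variable, large artificial upper bounds do not affect it at lower values.

**Theorem 2.1.** *Let $f$ and $g$ be real analytic, let $g$ be bijective, and let $F$ be componentwise quasi-$P_*$. Let $I\subset N\setminus\{n\}$ and $a\in Z(I)$, with $a_n>0$. Then there is a number $R_0$ with the following property. If $y\in L(I\cup\{n\},a)$ satisfies*

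$$0\le y_n\le a_n,\qquad F_n(y)\ge0,\qquad F_I(y)\le0,$$

*and if $y_i\ge R_0$ for every $i\in I$ with $F_i(y)<0$, then $F_I(y)=0$.*

**Proof.** Put $Z=Z(I)\cap L(I\cup\{n\},a)$. Call $w\in Z$ a *witness for the level $t$* if either $w_n=t$, or $w_n>t$ and $F_n(w)\le0$. We claim that some bounded set $W\subset Z$ contains witnesses for a dense set of levels in $[0,a_n]$. There are two cases.

*Case 1:* Some $w\in Z$ has $w_n\ge a_n$ and $F_n(w)\le0$. Then $W=\{w\}$ suffices.

*Case 2:* Every $w\in Z$ with $w_n\ge a_n$ has $F_n(w)>0$. Take $c$ and $B$ from Lemma 2.8, so that $c_n=a_n$. Take $\varepsilon$ from Lemma 2.7 with $j=n$.

Consider any $y\in Z(B)\cap L(B\cup\{n\},c)$ with $y_n>a_n$, and any $j\in I\setminus B$. For $z\in Z_j$ we have $F_n(z)>0$, and hence $F(z)\circ(y-z)\ge0$. The only possibly nonzero components of $F(y)\circ(y-z)$ are

$$F_j(y)(c_j-z_j)\qquad\text{and}\qquad F_n(y)(y_n-a_n).$$

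Since $z_j$ can tend to either $+\infty$ or $-\infty$, (5) forces $F_j(y)=0$. Thus $F_I(y)=0$. By Lemma 2.7(a), the set

$$Z'=Z(I)\cap L(B\cup\{n\},c)\subset Z$$

therefore has an accumulation point with last coordinate in $(a_n,a_n+\varepsilon)$.

Define

$$T=\{t<a_n+\varepsilon:\ F_n(w)>0\text{ for every }w\in Z\text{ with }w_n\ge t\}.$$

This is an interval containing $[a_n,a_n+\varepsilon)$. By Lemma 2.7(b), $Z'$ is bounded over bounded subintervals of $T$. By Lemma 2.6, the last coordinate is injective on $Z'_T=\{w\in Z':w_n\in T\}$. Lemma 2.5(a) shows that the last coordinates of $Z'_T$ are dense in $T$.

Let $t_1=\inf T$. If $t_1\le0$, take $W=\{w\in Z'_T:w_n\ge0\}$. If $t_1>0$, then $Z'_T$ is bounded, and it remains to supply witnesses for the levels below $t_1$.

* If $t_1\notin T$, then some $w^*\in Z$ has $w_n^*\ge t_1$ and $F_n(w^*)\le0$. This point is a witness for all those levels.
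* If $t_1\in T$, then Lemma 2.5(b) gives a bounded set of witnesses for the levels in some interval $(t_1-\delta,t_1)$. As $t_1-\delta\notin T$, some $w^*\in Z$ has $w^*_n\ge t_1-\delta$ and $F_n(w^*)\le0$. This point is a witness for the remaining levels.

The claim is proved.

Choose $R_0>\sup_{w\in W}\|w\|_\infty$, and let $y$ be as in the statement. Take levels $t_k\to y_n$ with witnesses $w^k\in W$. We may assume that $w^k\to w$, and then $w_n\ge y_n$. The points $y^k=y+(t_k-y_n)e_n$ satisfy $F(w^k)\circ(y^k-w^k)\ge0$, so (5) applies to each pair $(w^k,y^k)$.

The vectors $F(y^k)\circ(y^k-w^k)$ converge to $v=F(y)\circ(y-w)$, and the assumptions on $y$ give $v\le0$. Since $\kappa$ is locally bounded, (5) yields $v=0$ in the limit. If $F_i(y)<0$ for some $i\in I$, then $y_i\ge R_0>w_i$ and $v_i<0$, a contradiction. □

We turn to $P(\tau,\alpha,\beta)$-maps. Their local behavior is unrestricted, so the continuation argument above is not available. We count preimages instead. For $I\subset N$, define $\Phi^I,\Psi^I:R^n\to R^n$ by

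$$\big(\Phi^I_i(x),\Psi^I_i(x)\big)=\begin{cases}(F_i(x),\,x_i),&i\in I,\\(x_i,\,F_i(x)),&i\notin I.\end{cases}$$

Note that

$$(x-y)\circ(F(x)-F(y))=(\Phi^I(x)-\Phi^I(y))\circ(\Psi^I(x)-\Psi^I(y)). \tag{9}$$

**Theorem 2.2.** *Let $f$ and $g$ be polynomial maps with $g$ injective, and let $f$ be a $P(\tau,\alpha,\beta)$-map with respect to $g$. For each $I\subset N$, either the range of $\Phi^I$ has measure zero, or $\Phi^I$ is proper and surjective.*

**Proof.** By Lemma 2.3, $g$ is a homeomorphism, so $F$ is well defined by (4). The case $I=\emptyset$ is trivial. Let $I\ne\emptyset$, and write $\Phi=\Phi^I$ and $\Psi=\Psi^I$.

The map $P(z)=\Phi(g(z))$ is polynomial. If its Jacobian determinant vanishes identically, then its range has measure zero by Sard's theorem. Assume otherwise, and take $d$ and $\pi$ from Lemma 2.2. Nonreal solutions occur in conjugate pairs, so for real $c$ with $\pi(c)\ne0$,

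$$\#\,\Phi^{-1}(c)\equiv d\pmod 2. \tag{10}$$

We first show that $d$ is odd. The range of $\Phi$ has an interior point $c$ with $\pi(c)\ne0$. Let $L=\{x:x_i=c_i\text{ for }i\notin I\}$. There exist $\varepsilon>0$ and points $y^\sigma\in L$, one for each $\sigma\in\{-1,1\}^I$, such that $\sigma_i(F_i(y^\sigma)-c_i)\ge\varepsilon$ for all $i\in I$.

Suppose that $x\in L$ satisfies

$$F_I(x)-c_I=-\lambda x_I\quad\text{for some }\lambda\ge0. \tag{11}$$

Choose $\sigma$ with $\sigma_ix_i=|x_i|$ for $i\in I$. Put $y=y^\sigma$ and $t=(x-y)\circ(F(x)-F(y))$. Then $t_i=0$ for $i\notin I$. For $i\in I$,

$$t_i=(x_i-y_i)(c_i-F_i(y))-\lambda x_i(x_i-y_i)\le C-\varepsilon|x_i|+\lambda(C|x_i|-x_i^2),$$

where $C>0$ does not depend on $x$ or $\lambda$. With $\xi=\|x_I\|_\infty$, inequality (3) gives

$$-\alpha\|x-y\|^\beta\le(2+\tau)C-\varepsilon\xi+\lambda\big((1+\tau)C^2+C\xi-\xi^2\big).$$

The last term is nonpositive for large $\xi$, whatever the value of $\lambda$. Since $\beta<1$, the solutions of (11) form a bounded set.

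Consequently, on a large ball in $L$, the linear homotopy from $F_I-c_I$ to $x_I$ has no zero on the boundary. So $F_I-c_I$ has degree one on this ball. Its zeros are the points of $\Phi^{-1}(c)$. Near each of them $\Phi$ is injective, by Lemma 2.2 and the inverse function theorem, so each has local degree $\pm1$. Their number is therefore odd, and so is $d$. By (10), the range of $\Phi$ is dense in $R^n$.

Now let $r>0$. By density, for each $\sigma\in\{-1,1\}^N$ there is a point $u^\sigma$ with $\sigma_i\Phi_i(u^\sigma)\ge r+1$ for all $i$. Let $\|\Phi(x)\|_\infty\le r$, and choose $\sigma$ with $\sigma_i\Psi_i(x)=|\Psi_i(x)|$ for all $i$. By (9), the vector $t=(x-u^\sigma)\circ(F(x)-F(u^\sigma))$ satisfies

$$t_i\le C'-|\Psi_i(x)|\qquad(i\in N),$$

where $C'$ does not depend on $x$. Since $\|x\|_\infty\le r+\|\Psi(x)\|_\infty$, inequality (3) gives

$$\|x\|_\infty\le r+(2+\tau)C'+\alpha\|x-u^\sigma\|^\beta .$$

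This bounds $x$, so $\Phi$ is proper. Its range is then closed as well as dense, so $\Phi$ is surjective. □

## 3. Solvability of feasible generalized complementarity problems

For the first existence result, we start from a feasible point and lower the bounds on the variables one at a time, as in parametric pivoting methods for the linear problem.

**Theorem 3.1.** *Let $f,g:R^n\to R^n$ be real analytic, with $g$ bijective. Suppose that $f$ is a quasi-$P_*$- or quasi-$P_*^M$-map with respect to $g$ or, more generally, that the map $F$ in (4) is componentwise quasi-$P_*$. If $g(\hat x)\ge0$ and $f(\hat x)\ge0$ for some $\hat x$, then GCP has a solution.*

**Proof.** By Lemma 2.4, it is enough to treat the more general hypothesis. A zero of $F$ in $R^n_+$ solves NCP for $F$, so we may assume that $F\ne0$ on $R^n_+$. For $b\ge0$, consider the problem

$$\mathrm{CP}(b):\qquad x\ge b,\qquad F(x)\ge0,\qquad F(x)^T(x-b)=0 .$$

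The point $g(\hat x)$ solves $\mathrm{CP}(g(\hat x))$, and we must solve $\mathrm{CP}(0)$. It suffices to show that solvability is retained when one coordinate of $b$ is replaced by $0$. By symmetry we take the last coordinate.

Write $b(t)=(b_1,\dots,b_{n-1},t)$. Assume, to the contrary, that $\mathrm{CP}(b)$ is solvable and $\mathrm{CP}(b(0))$ is not. Let $S$ be the set of $t\in[0,b_n]$ for which $\mathrm{CP}(b(t))$ is solvable. A solution of $\mathrm{CP}(b(t))$ with $F_n=0$ would also solve $\mathrm{CP}(b(0))$. Hence, for $t\in S$,

$$\text{every solution }x\text{ of }\mathrm{CP}(b(t))\text{ has }F_n(x)>0\text{ and }x_n=t. \tag{12}$$

Let $\mathcal I(t)$ be the family of sets $I\subset N\setminus\{n\}$ for which $Z(I)\cap L(I\cup\{n\},b)$ contains a point $a$ with $a_n\ge t$. This finite family can only grow as $t$ decreases. Choose $t^*\in S$ for which it has the most members. Then $t^*>0$, and

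$$\mathcal I(t)=\mathcal I(t^*)\quad\text{for all }t\in S\text{ with }t\le t^*. \tag{13}$$

For each $I\in\mathcal I(t^*)$, apply Theorem 2.1 to a corresponding point $a$ with $a_n\ge t^*$. Fix a number $M$ which exceeds all the resulting constants $R_0$, all the $b_i$, and all the coordinates of some solution of $\mathrm{CP}(b(t^*))$.

By compactness, there is a least $\bar t\in[0,t^*]$ for which $\mathrm{CP}(b(\bar t))$ has a solution $x\le Me$. Since $\bar t\in S$, we have $\bar t>0$. Take $0\le t_k<\bar t$ with $t_k\to\bar t$, and let $y^k$ solve $\mathrm{VI}(F,K(t_k))$, where

$$K(t)=\{z:\ b(t)\le z\le Me\}.$$

Passing to a subsequence, we may assume that $y^k\to y$ and that $I_0=\{i\ne n:y^k_i>b_i\}$ does not depend on $k$.

We first show that $y$ solves $\mathrm{CP}(b(\bar t))$. Both $x$ and $y$ solve $\mathrm{VI}(F,K(\bar t))$, so $F(x)\circ(y-x)\ge0$ and $F(y)\circ(y-x)\le0$. Applying (6) in both orders, we get

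$$F(x)\circ(y-x)=F(y)\circ(y-x)=0. \tag{14}$$

By (12) and (14), $y_n=x_n=\bar t<M$, and hence $F_n(y)\ge0$. Let

$$I=\{i\ne n:\ x_i>b_i\text{ or }y_i>b_i\}.$$

For $i\in I$ we have $F_i(x)=0$. This follows from complementarity if $x_i>b_i$, and from (14) if $x_i=b_i<y_i$. Thus $I\in\mathcal I(\bar t)$, and so $I\in\mathcal I(t^*)$ by (13).

Also, for $i\in I$, either $F_i(y)=0$, or $F_i(y)<0$ and $y_i=M$. This follows from the variational inequality if $y_i>b_i$, and from (14) if $y_i=b_i<x_i$. Theorem 2.1 now gives $F_I(y)=0$. For the remaining indices $i\ne n$ we have $y_i=b_i<M$, so $F_i(y)\ge0$. Hence $y$ solves $\mathrm{CP}(b(\bar t))$.

By (12), $F_n(y)>0$. So for large $k$ we have $F_n(y^k)>0$, and therefore $y_n^k=t_k$. Next, $F_{I_0}(y^k)\le0$ and $F(y)\ge0$, which gives $F_{I_0}(y)=0$. Since $y\in L(I_0\cup\{n\},b)$, it follows that $I_0\in\mathcal I(\bar t)=\mathcal I(t^*)$.

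If $i\in I_0$ and $F_i(y^k)<0$, then $y_i^k=M$. So Theorem 2.1 applies to $y^k$ and gives $F_{I_0}(y^k)=0$. Thus $y^k$ solves $\mathrm{CP}(b(t_k))$ and satisfies $y^k\le Me$. This contradicts the minimality of $\bar t$. □

For the second existence result, we use the following case of Theorem 3.3 of [21].

**Lemma 3.1** (Zhao and Sun [21]). *A strictly feasible NCP with a continuous $P(\tau,\alpha,\beta)$-map has a solution.*

**Theorem 3.2.** *Let $f,g:R^n\to R^n$ be polynomial maps with $g$ injective. Let $f$ be a $P(\tau,\alpha,\beta)$-map with respect to $g$, where $0\le\beta<1$. Define*

$$\mathcal Q=\{(p,q):\ g(z)+p\ge0\text{ and }f(z)+q\ge0\text{ for some }z\in R^n\}.$$

*Then $\mathcal Q$ is closed. Moreover, there are constants $C$ and $m$ such that, for every $(p,q)\in\mathcal Q$, the problem*

$$g(z)+p\ge0,\qquad f(z)+q\ge0,\qquad(f(z)+q)^T(g(z)+p)=0 \tag{15}$$

*has a solution with $\|z\|\le C(1+\|p\|+\|q\|)^m$. In particular, GCP is solvable if it is feasible.*

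**Proof.** Call $I\subset N$ *regular* if $\Phi^I$ is proper and surjective. Let $c^I(p,q)$ be the vector with components $-q_i$ for $i\in I$ and $-p_i$ for $i\notin I$. By complementarity, each solution $z$ of (15) satisfies

$$\Phi^I(g(z))=c^I(p,q) \tag{16}$$

for some $I$. By Theorem 2.2 and Fubini's theorem, the pairs $(p,q)$ for which (16) is solvable with a nonregular $I$ form a set $E$ of measure zero in $R^{2n}$.

Let $\mathcal Q^\circ$ be defined like $\mathcal Q$, but with both inequalities strict. This set is open, and its closure contains $\mathcal Q$. So for any $(p,q)$ in the closure of $\mathcal Q$, there are pairs $(p^k,q^k)\in\mathcal Q^\circ\setminus E$ converging to $(p,q)$.

The map $x\mapsto F(x-p^k)+q^k$ is a continuous $P(\tau,\alpha,\beta)$-map, and its NCP is strictly feasible. By Lemma 3.1, problem (15) with data $(p^k,q^k)$ has a solution $z^k$. Along a subsequence, (16) holds for these solutions with one fixed set $I$, and this set is regular. The map $z\mapsto\Phi^I(g(z))$ is proper, so $\{z^k\}$ has a limit point $z$. This point satisfies (15) and (16). In particular $(p,q)\in\mathcal Q$, so $\mathcal Q$ is closed.

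Finally, for each regular $I$, the function

$$r\mapsto\max\{\|z\|:\ \|\Phi^I(g(z))\|\le r\}\qquad(r\ge0)$$

is finite, nondecreasing and semialgebraic. It is therefore bounded by a polynomial in $r$ (see [3, Section 2.6]). Together with (16), this gives the stated bound. □

Theorem 3.2 applies to maps that are far from monotone. For instance, let $f(x)=(s^3-s)(1,-1)$ with $s=x_1-x_2$. Writing $\Delta$ for the difference between two points, we have $t_1+t_2\ge(\Delta s)^4/4-(\Delta s)^2\ge-1$, so $f$ is a $P(0,1,0)$-map. Its NCP has no strictly feasible point, and its solution set consists of three disjoint half-lines.

Combining the two theorems with Lemma 2.3 answers the question of Section 1.

**Corollary 3.1.** *Let $f$ and $g$ be polynomial maps with $g$ injective. If $f$ is a quasi-$P_*^M$-, quasi-$P_*$- or $P(\tau,\alpha,\beta)$-map with respect to $g$ on $R^n$, then GCP is solvable if and only if it is feasible.*

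We end this section with examples which show that the hypotheses are needed.

**Example 3.1** (Theorem 3.1 fails for $C^\infty$ maps). Let $\rho$ be a smooth convex function on $[0,\infty)$ which is constant near $0$ and satisfies $\rho'=1$ on $[1,\infty)$. Let $f$ be the gradient of the convex function $\rho(\|x-e_1\|)+x_1-x_2$ on $R^2$. Then $f$ is $C^\infty$ and monotone on $R^2$, and

$$f(x)=\rho'(\|x-e_1\|)\frac{x-e_1}{\|x-e_1\|}+(1,-1)\qquad(x\ne e_1).$$

The point $(1,1)$ is feasible, since $f(1,1)=(1,0)$. On the other hand, $0\le\rho'\le1$, so $f_2(x)\ge0$ forces $x_1=1$. Then $x_1f_1(x)=1$, and NCP has no solution.

**Example 3.2** (Theorem 3.1 needs $g$ to be surjective). Let

$$g(z)=(z_1,\ e^{z_2}-1),\qquad f(z)=\big(2(z_1-1)e^{z_2}+1,\ -(z_1-1)^2\big).$$

Both maps are analytic. The map $g$ is injective, and preimages of bounded subsets of $R^2_+$ are bounded, as assumed in [21]. The map $f$ is (2) evaluated at $(z_1,e^{z_2})$, so $(f(z)-f(z'))^T(g(z)-g(z'))\ge0$ for all $z,z'$. The point $(1,0)$ is feasible, but every feasible point has $g_1f_1=1$.

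**Example 3.3** (Theorem 3.2 fails for analytic maps). Let

$$f(x)=\big(x_1,\ -e^{-x_2}+\varphi(x)\big),\qquad\varphi(x)=\exp\big(-x_2-x_2^2-(x_1-1)^2\big).$$

Then $f_2\le0$, with equality only at $(1,0)$. This is the only feasible point, and it is not a solution.

We check that $f$ is a $P(0,1,0)$-map. Since $n=2$ and $t_1\ge0$, it suffices to show that $t_2\ge-1$. Let $\delta=x_2-y_2>0$. Then

$$t_2\ge\delta\big(e^{-y_2}-e^{-x_2}-\varphi(y)\big).$$

If $y_2\ge-1$, then $\varphi(y)\le e^{-y_2}$ gives $t_2\ge-(x_2+1)e^{-x_2}\ge-1$. If $y_2<-1$, then $\varphi(y)\le1$. In that case $t_2\ge-1$ when $\delta\le1$, while for $\delta>1$ we have $e^{-y_2}-e^{-x_2}\ge\exp(1)-1>1$, so $t_2\ge0$.

Multiplying $f$ by $\alpha$ gives an example for any $\alpha>0$.

**Example 3.4** (Theorem 3.2 fails for polynomial maps with $\beta=1$). On $R^3$, put

$$u=x_1-x_2+x_3,\qquad r^2=(x_2-1)^2+(x_3-1)^2,\qquad h=u(1+u^2+r^2),\qquad H=h^3+u,$$

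and define

$$f=\big(H-9,\ \ 11.01-H-h,\ \ H-8\big).$$

At $(1,1,1)$ we have $f=(0,\,0.01,\,1)$. Increasing $x_1$ slightly increases $H$ and gives a strictly feasible point.

At any feasible point, $H\ge9$ and $H+h\le11.01$. Hence $h\le2.01$ and $u=H-h^3>0.87$. If $x_3=0$, then $r\ge1$ and $h\ge u(2+u^2)>2.3$, which is impossible. So every feasible point has $x_3>0$ and $f_3=f_1+1>0$, and NCP has no solution.

It remains to verify (3) with $\beta=1$. We have

$$\nabla H=\big(3h^2(1+3u^2+r^2)+1\big)(1,-1,1)+6h^2u\,(0,\,x_2-1,\,x_3-1).$$

Since $2|u|r\le\frac35(3u^2+r^2)$, it follows that $\partial_1H>0$ and that $-\partial_2H/\partial_1H$ and $\partial_3H/\partial_1H$ lie in $[\frac25,\frac85]$. Integrating along the segment between two points gives

$$\Delta H=\lambda(\Delta x_1-c_2\Delta x_2+c_3\Delta x_3),\qquad\lambda>0,\quad c_2,c_3\in[\tfrac25,\tfrac85]. \tag{17}$$

Next, $u$ and $h$ have the same sign and $|u|\le|h|$, so $|h-H^{1/3}|\le1$. Let $\psi(s)=s$ for $|s|\le1$, and $\psi(s)=s^{1/3}$ otherwise. Then $\psi$ is nondecreasing and $1$-Lipschitz, and $|h-\psi(H)|\le2$. Hence $\Delta h=\theta\Delta H+\eta$ with $0\le\theta\le1$ and $|\eta|\le4$. Therefore

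$$t_1=\Delta x_1\Delta H,\qquad t_2=-\Delta x_2\big((1+\theta)\Delta H+\eta\big),\qquad t_3=\Delta x_3\Delta H .$$

Multiplying (17) by $\Delta H/\lambda$, we obtain

$$t_1+\frac{c_2}{1+\theta}\,t_2+c_3t_3\ge-7\|\Delta x\| .$$

All three weights lie in $[\frac15,\frac85]$. Dividing by the weight of the smallest $t_i$ gives

$$\min_it_i+16\big(\max_it_i\big)^+\ge-35\|\Delta x\| .$$

If $\max_it_i\ge0$, this is an inequality of the form (3). If $\max_it_i<0$, then

$$16\max_it_i+\min_it_i\ge17\min_it_i\ge-595\|\Delta x\| .$$

Thus (3) holds with $\tau=15$, $\alpha=595$ and $\beta=1$. Scaling $f$ makes $\alpha$ as small as desired.

## 4. Conclusions

For maps that satisfy the defining inequalities on all of $R^n$, strict feasibility can be replaced by feasibility in each of the three existence theorems of Zhao and Sun, provided the data are regular enough. For quasi-$P_*$- and quasi-$P_*^M$-maps, analytic data with $g$ bijective suffice, and $C^\infty$ data do not. For $P(\tau,\alpha,\beta)$-maps, polynomial data with $g$ injective suffice, and analytic data do not. In the polynomial case the restriction $\beta<1$ cannot be relaxed to $\beta\le1$. Both proofs use the map outside the nonnegative orthant, which explains why Megiddo's example does not contradict them.
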